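\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}

\begin{document}

\title{A Sharp Threshold for Global Near-Optimality of Zone-by-Zone HVAC Control under Gaussian Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The heating, ventilation and air-conditioning (HVAC) of a large building can be optimized one zone at a time. This avoids the exponential joint action space, but guarantees only a policy that no single zone can improve. We determine when every such policy is close to the global optimum. The model has $N$ zones with finite action sets, $T$ control intervals per day, Lipschitz dynamics and costs that may be coupled and non-convex, and a smooth convex plant cost. Each zone has an independent Gaussian disturbance that enters alongside its control, and policies read the whole state. Let $\beta$ bound the ratio of control range to noise intensity, and let $\kappa=2\beta^2N\ln T/T$. \emph{First}, as $N,T\to\infty$ with $\kappa\to\kappa_0<\infty$, the worst-case loss vanishes if and only if $\kappa_0\le1$. Above this threshold it is $1-\kappa_0^{-1/2}$ up to a constant factor. This lower bound uses a peak meter in the state. With temperatures alone, the loss still approaches the whole cost range when $N/T\to\infty$ and $\ln N=o(T)$. \emph{Second}, if $\kappa\le1/24$ and the cost is additive in the actions, a single sweep over the zones at each state loses only $O(\sqrt N/T)$. \emph{Third}, for finite models with independent zone outcomes of full support, we obtain an exact worst-case bound. It also applies to the limit of zone-by-zone gradient-based learning with exact gradients.
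\end{abstract}

\section*{Nomenclature}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{$V_t,Q_t,A_t^i$}]
\item[$N,T,\Delta$] Number of zones, number of stages, and $1/T$.
\item[$x_t,w_t$] Physical state and exogenous Markov state.
\item[$a^i,a^{-i}$] Action of zone $i$ and of the other zones.
\item[$\sigma,\pi_t$] Policy and its state distribution.
\item[$V_t,Q_t,A^i_t$] Cost-to-go, Q-factor and advantage of zone $i$.
\item[$\beta$] Control range in units of noise intensity.
\item[$\ell,G$] Lipschitz constants of the dynamics and cost.
\item[$L$] Curvature bound of the plant cost.
\item[$\rho,\kappa$] $\beta^2N/T$ and $2\rho\ln T$.
\end{IEEEdescription}

\section{Introduction}

\IEEEPARstart{C}{ommercial} buildings contain many thermal zones, which exchange heat and draw on the same plant. Yang, Hu and Spanos~\cite{yang} modeled a single office as a Markov decision process (MDP) with the predicted mean vote (PMV) comfort model. They trained a stochastic policy for it by gradient-based learning (GB-L). They closed by asking for an extension to many zones, and suggested treating one zone at a time, following Bertsekas~\cite{bert19}. Their goal for one office was a globally optimal policy. This paper asks whether that goal survives the extension.

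\subsection{Literature}

One-agent-at-a-time rollout, value iteration and policy iteration replace a search over joint actions by a sequence of small searches~\cite{bert19,bert20,bert21}. The iterative methods converge to an \emph{agent-by-agent optimal} policy, which need not be optimal. Gradient methods for cooperative Markov games likewise reach Nash policies~\cite{leonardos,ding}. The quality of these limits is a separate question.

The classical answer is Radner's theorem for static teams with convex differentiable costs~\cite{radner}. HVAC control is dynamic, its actions are discrete, and its energy and comfort models are non-convex. Recent global guarantees concern particular algorithms, and assume weak interaction with entropy regularization~\cite{zhang} or include an error for the distance to a separable model~\cite{jin}. For independent agents with a smooth convex aggregate cost, a decentralized solution with loss $O(1/N)$ is constructed in~\cite{seguret}. These results do not bound the loss of every agent-by-agent optimal feedback policy.

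A familiar observation in continuous time is encouraging. If each control enters its own term of the drift and cost, then the Hamiltonian splits over the agents, and unilateral minimization is joint minimization. But this does not say how short the control interval must be for $N$ agents. Moreover, the cost-to-go of a local optimum need not be smooth, or even continuous.

The ideas closest to our lower bounds come from repeated games and contracts. They are trigger strategies under noisy monitoring~\cite{green}, Gaussian tail tests~\cite{mirrlees}, and the use of several final-stage equilibria to support earlier behavior~\cite{benoit}. Frequent actions can defeat such triggers~\cite{abreu,sannikov}, and the trade-offs among monitoring, patience and population size are studied in~\cite{sugaya}. That work concerns cooperation among players with different payoffs. Here all zones share one cost, and the triggers sustain waste. Our upper bound borrows the doubling of variables from the analysis of monotone numerical schemes~\cite{crandall}.

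\subsection{Our Contributions}

For the Lipschitz model with Gaussian disturbances of Section~II, we locate the boundary between near-optimality and failure of zone-by-zone optimization. Asymptotically it lies at
\[
2\beta^2N\ln T=T .
\]
When $T$ is on the larger side, \emph{every} zone-by-zone optimal policy has vanishing loss. This needs no convexity of the zone models, no weak coupling and no continuity of the policy. On the other side, a fixed fraction of the cost range can be lost. We know of no earlier threshold of this kind for agent-by-agent optimization.

We also show that one sweep suffices well below the threshold when costs are additive in the actions. For finite models with independent zone outcomes of full support, we prove that zone-by-zone GB-L with exact gradients converges from every positive initial policy, and we bound the loss of its limit. All results concern the joint action space. They do not reduce the joint state space.

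Section~II states the problem, Section~III presents the methods and theorems, Section~IV relates them to the office model of~\cite{yang}, and Section~V concludes. The appendices contain the proofs.

\section{The Problem}

\subsection{HVAC System Configuration}

Each of $N$ zones has its own air handling units, with finitely many settings of flow rate and set-point. Zones may exchange heat and moisture, and may share a fan or chiller. We take the day as the unit of time and divide it into $T\ge2$ intervals of length $\Delta=1/T$.

\subsection{MDP Formulation}

\subsubsection{System state}
The state is $s_t=(x_t,w_t)$. The real vector $x_t$, of any dimension, holds air temperatures, humidities, wall temperatures and any meter readings. The finite Markov chain $w_t$ holds the weather, occupancy and prices, and is not affected by the control.

\subsubsection{Control variables}
Zone $i$ selects $a^i$ from a finite set $\mathcal A^i$. The joint action is $a=(a^1,\dots,a^N)$.

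\subsubsection{System dynamics}
The physical state follows
\begin{equation}\label{dyn}
x_{t+1}=m_t(s_t)+D\big(\Delta\,u_t(s_t,a_t)+\sqrt\Delta\,\xi_t\big).
\end{equation}
The map $m_t$ describes the uncontrolled building. The vector $u_t$ consists of blocks $u^i_t(s,a^i)\in\R^d$, one per zone, giving the heat and moisture supplied to that zone. The vectors $\xi_t\in\R^{Nd}$ are standard Gaussian, independent of each other and of the chain $w$. They model unpredictable internal gains. The matrix $D$ has operator norm at most one. It may mix zones, and it may have zero rows for noise-free variables such as wall temperatures.

\subsubsection{Objective function}
The cost rate is
\begin{equation}\label{cost}
r_t(s,a)=\frac1N\sum_i c^i_t(s,a^i)+f_t\Big(w,\frac1N\sum_i g^i_t(s,a^i)\Big),
\end{equation}
scaled so that $r_t\in[0,1]$. Here $c^i_t$ is the energy and discomfort cost of zone $i$, $g^i_t\in[0,1]$ is its load, and $f_t$ is the plant cost.

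\subsubsection{Assumptions}
All maps are Borel, and $|\cdot|$ is the Euclidean norm. For all values of the other arguments:
\begin{itemize}
\item[A1.] $|u^i_t(s,a^i)-u^i_t(s,b^i)|\le\beta$, where $\beta>0$.
\item[A2.] $F_t(s,a):=m_t(s)+\Delta Du_t(s,a)$ is $(1+\ell\Delta)$-Lipschitz in $x$.
\item[A3.] $r_t$ is $(G/\sqrt N)$-Lipschitz in $x$.
\item[A4.] $f_t(w,\cdot)$ is convex with an $L$-Lipschitz derivative.
\end{itemize}
The scaling in A3 is that of an average of $G$-Lipschitz functions of separate zone states.

\subsubsection{Optimization problem}
Under a policy $\sigma$, each zone $i$ reads the state $s$ and independently draws $a^i$ from $\sigma^i_t(s,\cdot)$. From a given initial state, we seek to minimize
\[
J(\sigma)=\E^\sigma\sum_{t=0}^{T-1}\Delta\,r_t(s_t,a_t)\in[0,1].
\]
Deterministic Markov policies are included, so the minimum $J^*$ is the centralized optimum. The \emph{loss} of $\sigma$ is $J(\sigma)-J^*$.

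\section{Zone-by-Zone Learning}

\subsection{Notations}

Let $V^\sigma_t$ and $Q^\sigma_t$ be the cost-to-go and Q-factor of $\sigma$, and let $V^*_t,Q^*_t$ be the optimal ones. The advantage of zone $i$ is
\[
A^i_t(s,b^i)=\E_{a\sim\sigma_t(s)}Q^\sigma_t(s,b^i,a^{-i})-V^\sigma_t(s).
\]
We call $\sigma$ \emph{$\epsilon$-zone-by-zone optimal} if
\[
\sum_i\min_{b^i}A^i_t(s,b^i)\ge-\epsilon\Delta\quad\text{for all }t,s.
\]
We omit $\epsilon$ when it is zero. This is the agent-by-agent optimality of~\cite{bert21}, extended to stochastic policies.

Put $\rho=\beta^2N/T$, $\kappa=2\rho\ln T$ and $\bar G=Ge^\ell$. We write $y_+$ and $y_-$ for the positive and negative parts of $y$. The letter $C$ denotes absolute constants that may change from line to line.

\subsection{The Threshold}

Algorithm~\ref{alg} is the finite-horizon form of one-agent-at-a-time dynamic programming. Its output is zone-by-zone optimal. Conversely, every deterministic zone-by-zone optimal policy is returned unchanged when used as the input.

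\begin{algorithm}[h]
\caption{Zone-by-Zone Dynamic Programming}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} a deterministic policy $\sigma^0$. Set $V_T=0$.
\For{$t=T-1,\dots,0$ and each state $s$}
\State Let $Q(a)=\Delta r_t(s,a)+\E[V_{t+1}(s_{t+1})\mid s,a]$.
\State Set $a=\sigma^0_t(s)$.
\State \textbf{Sweep:} for $i=1,\dots,N$, keep $a^i$ if it minimizes $Q(\cdot,a^{-i})$, and otherwise replace it by the first minimizer.
\State Repeat the sweep until $a$ does not change.
\State Set $\sigma_t(s)=a$ and $V_t(s)=Q(a)$.
\EndFor
\end{algorithmic}
\end{algorithm}

To compare a joint action $a$ with another one $b$, we add up the effects of the single-zone changes. For a function $\phi$ of the joint action and $\theta\in(0,1]$, define
\[
\mathcal E^\theta_{a,b}\phi=\phi(a)+\theta\sum_i\big[\phi(b^i,a^{-i})-\phi(a)\big].
\]
An $\epsilon$-zone-by-zone optimal policy satisfies, for every $b$,
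\begin{equation}\label{basic}
V^\sigma_t(s)\le\E_{a\sim\sigma_t(s)}\big[\mathcal E^\theta_{a,b}Q^\sigma_t(s,\cdot)\big]+\epsilon\Delta .
\end{equation}
This is a Bellman inequality with a \emph{signed} transition law. Let $\Lambda^i$ be the likelihood ratio of the noisy input to zone $i$ under $b^i$ against $a^i$. Relative to the law under $a$, the signed law has density
\begin{equation}\label{signed}
k=1+\theta\sum_i(\Lambda^i-1)\ \ge\ 1+\theta\ln\prod_i\Lambda^i .
\end{equation}
For $\theta=1$, it has the same single-zone marginals as the true law under $b$, and its negative mass is at most about $e^{-1/(2\rho)}=T^{-1/\kappa}$. This mass is negligible over $T$ stages when $\kappa<1$. When $\kappa>1$, it can be used to amplify a tiny coordination error.

Let $\mathrm{Loss}(N,T)$ be the supremum of the loss over all models satisfying A1--A4, all initial states and all zone-by-zone optimal policies.

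\begin{theorem}\label{main}
Fix $\beta,L>0$ and $G,\ell\ge0$. Let $N,T\to\infty$ with $\kappa\to\kappa_0<\infty$. Put $\lambda_0=0$ if $\kappa_0\le1$, and $\lambda_0=1-\kappa_0^{-1/2}$ otherwise. Then
\begin{align*}
\liminf\mathrm{Loss}(N,T)&\ge\lambda_0,\\
\limsup\mathrm{Loss}(N,T)&\le(1+\beta\bar G)\lambda_0 .
\end{align*}
In particular, the worst-case loss vanishes if and only if $\kappa_0\le1$. For $G=0$ it converges to $\lambda_0$.
\end{theorem}

Appendix~\ref{appmain} gives the proof, including the finite bound~\eqref{finite}. The bad policy constructed there is deterministic, and the state records the building's total heat gain and its running peak. The next theorem shows that failure also occurs without such meters.

\begin{theorem}\label{plain}
Let $N\ge2$, $T\ge\beta^2$ and $0<L\le1$. Consider the thermally isolated zones
\[
x^i_{t+1}=x^i_t+\Delta\beta a^i_t+\sqrt\Delta\,\xi^i_t,\qquad a^i_t\in\{0,1\}.
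\]
There is a cost satisfying A3--A4 with $G=0$, whose only coupling is a plant term in the last stage, for which $J^*=0$ and some deterministic zone-by-zone optimal policy has
\[
J(\sigma)\ge1-\frac{C}{\sqrt\rho}-\frac{C\ln(2N/L)}{T}.
\]
\end{theorem}

The proof is in Appendix~\ref{appplain}.

\begin{remark}
Weak coupling alone gives little protection. If $\rho\to\infty$ and $\ln N=o(T)$, the loss in Theorem~\ref{plain} tends to one even when $L=e^{-o(T)}$.
\end{remark}

\subsection{Computation Reduction}

Well below the threshold the loss is small at an explicit rate, and one sweep can be enough.

\begin{theorem}\label{rate}
Assume A1--A4. The bound
\[
J(\sigma)-J^*\le\epsilon+\frac{L}{2N}+\frac{C(1+\bar G+\bar G\beta^2\sqrt N)}{T}
\]
holds in each of the following cases:
\begin{enumerate}
\item[(i)] $\kappa\le1/3$ and $\sigma$ is $\epsilon$-zone-by-zone optimal.
\item[(ii)] $\kappa\le1/24$, $L=\epsilon=0$, and $\sigma$ is produced by Algorithm~\ref{alg} from any input with only one sweep per state.
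\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{apprate}. Case (ii) evaluates $\sum_i|\mathcal A^i|$ Q-factors per state instead of $\prod_i|\mathcal A^i|$. In both cases $\beta^2N\le T$, so the last term is $O(T^{-1/2})$ uniformly in $N$.

\subsection{GB-L on Finite Models}

GB-L works with tables, so we now replace~\eqref{dyn} and A1--A4 by a finite model. The states form a finite set and $r_t(s,a)\in[0,1]$ is arbitrary. Each zone independently produces an outcome $o^i$ from a finite set, with probabilities $p^i_t(o^i\mid s,a^i)>0$. The law of the next state depends only on $t$, $s$ and $o=(o^1,\dots,o^N)$. Write $p_t(o\mid s,a)$ for the product law. The reachable states are then the same for all policies, and we discard the others.

With the step-size of~\cite{yang} and exact gradients, the GB-L update for zone $i$ is
\begin{equation}\label{gbl}
\sigma^i_t(s,a^i)\leftarrow\sigma^i_t(s,a^i)\big[1-\pi_t(s)A^i_t(s,a^i)\big]
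\end{equation}
for all $t,s,a^i$. \emph{Zone-by-zone GB-L} applies~\eqref{gbl} to the zones in cyclic order, recomputing $\pi$ and $A$ each time.

Fix an optimal joint action $b=b_t(s)$ at each stage and state, and define
\begin{align*}
\iota&=\max_{t,s,a}\big[\mathcal E^1_{a,b}Q^*_t(s,\cdot)-V^*_t(s)\big],\\
\nu&=\max_{t,s,a}\sum_o\big(\mathcal E^1_{a,b}\,p_t(o\mid s,\cdot)\big)_- .
\end{align*}
The number $\iota\ge0$ measures the interaction between simultaneous decisions. It is zero if $Q^*_t$ is additive in the actions. The number $\nu$ is the largest negative mass of the signed law.

\begin{theorem}\label{tab}
In the finite model:
\begin{enumerate}
\item[(i)] From every strictly positive initial policy, zone-by-zone GB-L converges to a zone-by-zone optimal policy.
\item[(ii)] Every zone-by-zone optimal policy satisfies
\begin{equation}\label{exact}
J(\sigma)-J^*\le\iota\sum_{j=0}^{T-1}(1+\nu)^j .
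\end{equation}
\item[(iii)] For any $T$, any $N\ge2$ and any positive outcome laws $p^i(\cdot\mid0),p^i(\cdot\mid1)$, there is a two-state model with these laws and $\iota>0$ in which some zone-by-zone optimal policy attains equality in~\eqref{exact}.
\item[(iv)] If $p_t(o\mid s,a)\le e\cdot p_t(o\mid s,a')$ for all arguments, then $\nu=0$. No larger constant can replace $e=2.718\ldots$ for all $N$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{apptab}. Thus interaction errors only add up when likelihood ratios are at most $e$, and can grow exponentially in $T$ under any larger bound.

\begin{remark}
For $N=1$ we have $\iota=0$, which gives the global convergence asserted in~\cite{yang} under the present assumptions. Positivity of the initial policy cannot be dropped, since~\eqref{gbl} never changes a zero entry.
\end{remark}

\section{Applications}

\subsection{The Multi-zone Office Model}

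Take $N$ copies of the air, wall and humidity equations of~\cite{yang}. Add conduction to a bounded number of neighbors, and keep the physical coefficients in fixed positive ranges. Two further changes put the model in the form of Section~II. First, add independent Gaussian fluctuations, with variance proportional to $\Delta$, to the heat and moisture gains. Second, clip temperature and humidity to a bounded operating range in the supply-air terms and in the cost.

Then A1 and A2 hold with constants independent of $N$ and $T$. The bilinear supply-air terms cause no difficulty, because A2 is required only for each fixed action. A3 holds for any comfort penalty that is Lipschitz on the operating range. Summing the objective of~\cite{yang} over the zones gives $L=0$, while a shared fan with a cubic power law gives $L>0$.

The penalty in~\cite{yang} is an indicator of discomfort and so violates A3. However, the proof of Lemma~\ref{cmp} works unchanged if $r_t\le\hat r_t$ for a bounded cost $\hat r_t$ satisfying A3, provided $J^*$ is replaced by the optimum for $\hat r_t$. The upper bounds therefore compare the policy with the best controller for a ramp penalty that starts inside the PMV band.

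\subsection{Choice of the Control Interval}

The quantity $\sqrt{\rho/N}$ bounds the change that a zone's control can make in one interval, measured in standard deviations of its noise. At the half-hour interval of~\cite{yang}, $T=48$, and $\kappa\le1$ requires $\rho<0.13$. For ten zones, this allows a change of only about $0.11$ standard deviations.

Theorem~\ref{main} is asymptotic, so these numbers are only indicative. They show that the condition is demanding, and that half-hourly control of ordinary equipment should be expected to lie above the threshold. The lower bounds are worst-case statements and do not predict that a particular building or run will be trapped. They also do not apply to the reformulation in~\cite{bert19} in which each zone reads the current actions of its predecessors. That MDP is equivalent to the original one, but needs larger tables.

\section{Conclusion}

For Lipschitz multi-zone models with independent Gaussian disturbances and a smooth convex plant cost, the worst-case loss of zone-by-zone optimization has a sharp asymptotic threshold at $2\beta^2N\ln T=T$. Both sides are governed by the negative mass of one signed transition law.

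Two questions remain open. When the state holds only slowly varying temperatures, our bounds leave a factor of order $\ln T$ in the location of the threshold. Also, our policies read the whole building state, and a corresponding theory for policies that read only nearby zones is missing.

\appendices

\section{A Comparison Lemma}

Below, $\xi$ is a standard Gaussian vector and $\|\cdot\|_p$ is the $L^p$ norm under its law. The variable $Z$ is standard normal, with density $\varphi$ and upper tail $\bar\Phi$. Put $\Lambda_v=\exp(v\cdot\xi-|v|^2/2)$, the density of $\xi+v$ relative to $\xi$. For $|v|\le1$,
\begin{equation}\label{taylor}
\|\Lambda_v-1\|_4\le C|v|,\quad\|\Lambda_v-1-v\cdot\xi\|_4\le C|v|^2 .
\end{equation}
Indeed, the first two derivatives of $y\mapsto e^{yZ-y^2/2}$ are bounded in $L^4$ on $[0,1]$.

Given $t,s,a,b$, write $h=\sqrt\Delta\,(u_t(s,b)-u_t(s,a))$. Let $h^i$ be its $i$th block, padded with zeros. By A1, $\sum_i|h^i|^2=|h|^2\le\rho$.

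\begin{lemma}\label{cmp}
Assume A1--A3 and $\rho\le1$. Let $V_t$ be Borel functions with values in $[0,1]$ and $V_T=0$. Fix $\theta\in(0,1]$ and $\eta,\tau\ge0$. Suppose that for every $t,s,b$ there are a distribution over joint actions $a$ and functions $k=k_a(\xi)$ such that
\begin{equation}\label{hyp}
\begin{split}
V_t(s)\le{}&\Delta\big(r_t(s,b)+\eta\big)\\
&+\E\big[k_a(\xi)V_{t+1}(F_t(s,a)+\sqrt\Delta D\xi,w')\big].
\end{split}
\end{equation}
Here $a$, $\xi$ and the next exogenous state $w'$ are independent. Suppose also that for each $a$,
\begin{enumerate}
\item[(a)] $\E k=1$, $\E[k\xi]=\theta h$ and $\|k-1-\theta h\cdot\xi\|_4\le C\rho$;
\item[(b)] $\|k_-\|_1\le\tau/T$ and $\|k_-\|_2^2\le\tau/T$.
\end{enumerate}
Then, at every state,
\[
V_0-V^*_0\le\eta+\tau+(1-\theta)\beta\bar G+\frac{\bar G(C\rho+2\sqrt\tau)}{\sqrt N}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: removing the negative part.} Fix $t,s,b,a$. Put $n=\E k_-$, and let $\zeta$ have density $\tilde k=k_+/(1+n)$ relative to $\xi$. For any $\phi$ with values in $[0,1]$,
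\begin{equation}\label{pos}
\E[k\phi(\xi)]\le(1+n)\E\phi(\zeta)\le\E\phi(\zeta)+\tau/T .
\end{equation}
Moreover $\E\zeta=(\theta h+\E[k_-\xi])/(1+n)$. Cauchy--Schwarz along each unit vector gives $|\E[k_-\xi]|\le\|k_-\|_2$. Since also $n|h|\le\|k_-\|_2$,
\begin{equation}\label{mean}
|\E\zeta-h|\le\mu:=(1-\theta)\sqrt\rho+2\sqrt{\tau/T}.
\end{equation}

\emph{Step 2: coupling.} Talagrand's inequality~\cite{talagrand} states that any law can be coupled with a Gaussian law of identity covariance so that the mean squared distance is at most twice the relative entropy with respect to that Gaussian. Relative entropy is at most the $\chi^2$ divergence. Put $\Lambda=\Lambda_{\theta h}$. Since $\tilde k\le|k|$ and $\E k=\E\Lambda=1$, the $\chi^2$ divergence of $\zeta$ from $\xi+\theta h$ is
\[
\E\frac{\tilde k^2}{\Lambda}-1\le\E\frac{(k-\Lambda)^2}{\Lambda}\le\|k-\Lambda\|_4^2\,\|\Lambda^{-1}\|_2\le C\rho^2 .
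\]
The last step uses (a), \eqref{taylor} and $\|\Lambda^{-1}\|_2\le e^{3/2}$. Hence $\zeta$ can be coupled with a standard Gaussian $\xi'$, independently of $w'$, so that $U=\zeta-\E\zeta-\xi'$ satisfies
\[
\E U=0,\qquad\E|U|^2\le\E|\zeta-\theta h-\xi'|^2\le\omega^2,
\]
where $\omega=C\rho$.

\emph{Step 3: induction on pairs of states.} Let $\Gamma_T=0$ and $\Gamma_t=G\Delta/\sqrt N+(1+\ell\Delta)\Gamma_{t+1}$. Then $\Gamma_t\le\Gamma_0\le\bar G/\sqrt N$. Define
\[
R_t(y)=\sqrt{|y|^2+(T-t)\Delta\omega^2}
\]
and $B=\Delta\eta+\tau/T+\Gamma_0\sqrt\Delta\,\mu$. We claim that for all $x,x',w$,
\begin{equation}\label{claim}
V_t(x,w)\le V^*_t(x',w)+\Gamma_tR_t(x-x')+(T-t)B .
\end{equation}
This is clear at $t=T$. Assume it at $t+1$. Put $s=(x,w)$ and $s'=(x',w)$, and let $b$ be optimal at $s'$. For each $a$, use the coupling to define
\begin{align*}
X&=F_t(s,a)+\sqrt\Delta D\zeta=F_t(s,b)+\sqrt\Delta D(\zeta-h),\\
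X'&=F_t(s',b)+\sqrt\Delta D\xi' .
\end{align*}
Then
\[
X-X'=F_t(s,b)-F_t(s',b)+\sqrt\Delta D(U+\E\zeta-h).
\]
The function $R_{t+1}$ is 1-Lipschitz, so by~\eqref{mean} removing $\E\zeta-h$ changes it by at most $\sqrt\Delta\mu$. Jensen's inequality, $\E U=0$ and A2 then give
\[
\E R_{t+1}(X-X')\le(1+\ell\Delta)R_t(x-x')+\sqrt\Delta\,\mu .
\]
By~\eqref{hyp}, \eqref{pos} and A3,
\begin{align*}
V_t(s)\le{}&\Delta r_t(s',b)+\frac{G\Delta}{\sqrt N}|x-x'|+\Delta\eta+\frac\tau T\\
&+\E V_{t+1}(X,w').
\end{align*}
Apply~\eqref{claim} at $t+1$ to $X$ and $X'$. Since
\[
\Delta r_t(s',b)+\E V^*_{t+1}(X',w')=V^*_t(s'),
\]
we obtain~\eqref{claim} at $t$. Finally, take $t=0$ and $x=x'$, and use $\sqrt{T\rho}=\beta\sqrt N$.
\end{proof}

\section{Proof of Theorem~\ref{main}}\label{appmain}

\subsection{Upper Bound}

Let $\rho\le1$ and let $\sigma$ be $\epsilon$-zone-by-zone optimal. Define
\[
\frac1\theta=\max\Big\{1,\sqrt\kappa+\frac\rho2\Big\},\qquad z=\frac{1/\theta-\rho/2}{\sqrt\rho},
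\]
and $\tau=\sqrt\rho\,Te^{-z^2/2}$. Then $z\ge\sqrt{2\ln T}$, so $\tau\le\sqrt\rho$. We verify the hypotheses of Lemma~\ref{cmp} for $V=V^\sigma$.

Let $y$ be the average load under $a$, and let $\delta_i/N$ be its change when zone $i$ switches to $b^i$. Since $|\delta_i|\le1$, A4 gives
\begin{align*}
\sum_i\Big[f\Big(y+\frac{\delta_i}N\Big)-f(y)\Big]&\le f'(y)\sum_i\frac{\delta_i}N+\frac L{2N}\\
&\le f\Big(y+\sum_i\frac{\delta_i}N\Big)-f(y)+\frac L{2N}.
\end{align*}
The rest of~\eqref{cost} is additive in the actions. Therefore
\[
\mathcal E^\theta_{a,b}\,r_t(s,\cdot)\le(1-\theta)r_t(s,a)+\theta r_t(s,b)+\frac L{2N}.
\]
Switching zone $i$ to $b^i$ has the same effect on $x_{t+1}$ as replacing $\xi$ by $\xi+h^i$. Thus~\eqref{basic} gives~\eqref{hyp} with
\[
\eta=\epsilon+1-\theta+\frac L{2N},\qquad k=1+\theta\sum_i(\Lambda_{h^i}-1).
\]
Condition (a) follows from $\E[\Lambda_v\xi]=v$, \eqref{taylor} and the triangle inequality.

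If $h=0$ then $k=1$. Otherwise put $Z=-h\cdot\xi/|h|$. By~\eqref{signed},
\[
k\ge1-\theta|h|^2/2-\theta|h|Z\ge\theta\sqrt\rho\,(z-Z_+),
\]
so $k_-\le\sqrt\rho\,(Z-z)_+$. For $j=1,2$,
\[
\E(Z-z)_+^j=\int_0^\infty y^j\varphi(z+y)\,dy\le e^{-z^2/2}.
\]
This proves (b). The lemma yields
\begin{equation}\label{finite}
\begin{split}
J(\sigma)-J^*\le{}&(1-\theta)(1+\beta\bar G)+\epsilon+\frac L{2N}+\tau\\
&+\bar G(C\rho+2\sqrt\tau)/\sqrt N .
\end{split}
\end{equation}
In the limit of the theorem, $\rho\to0$, $\tau\to0$ and $1-\theta\to\lambda_0$. Taking $\epsilon=0$ proves the upper bound.

\subsection{Lower Bound}

We may assume $\kappa_0>1$ and $L\le1$. Let $d=1$, $a^i\in\{0,1\}$ and $u^i=\beta a^i$, with no exogenous state. Write $\bar a=\sum_ia^i/N$.

\emph{Costs.} Choose numbers $\gamma_i$ with $\sum_i\gamma_i=0$ and $1/4\le|\gamma_i|\le1/2$. For example, use pairs $\pm1/2$, and one triple $(1/2,-1/4,-1/4)$ if $N$ is odd. Let
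\begin{equation}\label{seed}
\begin{split}
r_t(a)&=c_t\bar a\qquad(t<T-1),\\
r_{T-1}(a)&=c_{T-1}\bar a+\frac L2\Big(\frac1N\sum_i\gamma_ia^i\Big)^2,
\end{split}
\end{equation}
where $c_{T-1}=L/(64N)$ and the other prices $c_t\in(0,1]$ are chosen below. The last stage has the form~\eqref{cost} with $g^i=1/2+\gamma_ia^i$ and $f(y)=L(y-1/2)^2/2$.

The action $\zero$ costs nothing, so $J^*=0$. In the last stage, $\one$ is also a local minimum. Switching one zone off lowers the first term of $r_{T-1}$ by $L/(64N^2)$, but raises the second by at least $L/(32N^2)$.

\emph{Dynamics.} The state is $x=(v,y)\in\R^2$, starting at $(0,0)$, with
\begin{align*}
v_{t+1}&=\frac1{\sqrt N}\sum_i(\Delta\beta a^i_t+\sqrt\Delta\xi^i_t)=\sqrt\Delta(\sqrt\rho\,\bar a_t+Z_t),\\
y_{t+1}&=\max\{y_t,\ v_t-\bar v_t\}.
\end{align*}
Here $Z_t$ is standard normal, $\bar v_0=0$, and $\bar v_{t+1}=\sqrt\Delta(\sqrt\rho+z_t)$ for thresholds $z_t$ chosen below. A1--A4 hold with $G=\ell=0$.

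Call a state at stage $t$ \emph{stuck} if $\max\{y,v-\bar v_t\}\le0$, and \emph{free} otherwise. Free states lead only to free states. A stuck state becomes free with probability $\bar\Phi(z_t+\sqrt\rho(1-\bar a))$.

Let $\sigma$ play $\one$ when stuck and $\zero$ when free. At free states its cost-to-go is zero, which is optimal. At stuck states it is a number $e_t$, with $e_{T-1}=\Delta c_{T-1}$.

\emph{Prices and thresholds.} Put $p=(\ln T)^2/T$, define $\bar z$ by $\bar\Phi(\bar z)=p$, and let
\[
\alpha=\frac1{\bar z\sqrt\rho}+\frac1N .
\]
Since $\bar z\sim\sqrt{2\ln T}$, we have $\alpha\to\kappa_0^{-1/2}$. Take $T$ so large that $\bar z>0$ and $\alpha<1$. For $t=T-2,\dots,0$, set
\[
p_t=\min\Big\{p,\frac{\alpha\Delta}{e_{t+1}}\Big\},\quad\bar\Phi(z_t)=p_t,\quad\Delta c_t=\frac{p_te_{t+1}}\alpha .
\]
Then $c_t\le1$, $z_t\ge\bar z$, and
\begin{equation}\label{rec}
e_t=\Delta c_t+(1-p_t)e_{t+1}=e_{t+1}+(1-\alpha)\Delta c_t .
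\end{equation}

\emph{Local optimality.} Switching one zone off at a stuck state saves $\Delta c_t/N$ immediately. For $y>0$ we have $\bar\Phi(z_t+y)<e^{-z_ty}\bar\Phi(z_t)$ and $1-e^{-y}\ge y/(1+y)$. So the switch raises the probability of staying stuck by
\[
p_t-\bar\Phi\Big(z_t+\frac{\sqrt\rho}N\Big)>p_t\big(1-e^{-\bar z\sqrt\rho/N}\big)\ge\frac{p_t}{N\alpha}.
\]
The expected future cost thus rises by more than $p_te_{t+1}/(N\alpha)=\Delta c_t/N$. Hence $\sigma$ is zone-by-zone optimal.

\emph{Loss.} If $t\le T-2$ and $c_t<1$, then $p_t=p$, and~\eqref{rec} gives $e_t\ge(1+(1-\alpha)p)e_{t+1}$. The sequence $e_t$ increases backward in time and is at most one. Since $N=O(T)$, the number of such stages is at most
\[
\frac{\ln(64NT/L)}{\ln(1+(1-\alpha)p)}=O\Big(\frac T{\ln T}\Big).
\]
Every other stage adds $(1-\alpha)\Delta$ in~\eqref{rec}. Therefore $J(\sigma)=e_0\ge1-\kappa_0^{-1/2}-o(1)$. \qed

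\section{Proof of Theorem~\ref{plain}}\label{appplain}

We make the cost-to-go ripple as a function of the mean temperature, so that each ripple holds a local minimum. Use the costs~\eqref{seed} with $c_t=\min\{1,2c_{t+1}\}$.

Put $q=\sqrt\rho$. We may assume $q\ge180$, since otherwise the claim holds with $C\ge180$ for an optimal policy. The statistic $S=\sum_ix^i/\sqrt{N\Delta}$ evolves as
\[
S_{t+1}=S_t+q\bar a_t+Z_t .
\]
The possible values of $q\bar a$ form a grid of spacing $q/N$. This is at most $1/q$, because $T\ge\beta^2$ means $\rho\le N$.

Let $\delta=90/q\le1/2$. Let $W$ be the set of points within distance $\delta$ of $4\mathbb Z$, and let $\chi$ be the indicator of its complement. Define
\[
P(y)=\Pr(y+Z\in W)=\int_{-\delta}^{\delta}\sum_{j\in\mathbb Z}\varphi(4j+v-y)\,dv .
\]
From any point, the second nearest point of $4\mathbb Z$ is at distance at least 2, the third at least 4, and so on. Hence
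\begin{equation}\label{wrap}
\begin{split}
P(0)&\ge2\delta\varphi(1/2)\ge0.7\delta,\\
P(2)&\le2\delta\big(\varphi(3/2)+\varphi(2)+10^{-3}\big)\le0.37\delta,\\
P(y)&\le2\delta\big(\varphi(0)+\varphi(2)+10^{-3}\big)\le\delta .
\end{split}
\end{equation}

We construct $\sigma$ backward so that $V^\sigma_t$ is a 4-periodic function of $S$ and, for some constant $B_t$,
\begin{equation}\label{ripple}
|V^\sigma_t(S)-B_t-\Delta c_t\chi(S)|\le9\Delta c_t/q .
\end{equation}
At $t=T-1$, play $\one$ if $\chi(S)=1$ and $\zero$ otherwise. Both are local minima, and~\eqref{ripple} holds with $B_{T-1}=0$.

Assume~\eqref{ripple} at $t+1$. Put $U=\Delta c_{t+1}$, so that $U\le\Delta c_t\le2U$, and let $\psi(y)=\E V^\sigma_{t+1}(y+Z)$. The oscillation of $V^\sigma_{t+1}$ is at most $2U$, so $\psi$ is Lipschitz with constant $2U/\sqrt{2\pi}\le U$. By~\eqref{wrap} and~\eqref{ripple},
\begin{align}
\psi(2)-\psi(0)&\ge(0.33\delta-18/q)U>10U/q,\label{depth}\\
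\min\psi&\ge B_{t+1}+(1-99/q)U.\label{floor}
\end{align}
At stage $t$, the Q-factor depends on the action only through $y=S+q\bar a$. It equals
\[
H(y)=\Delta c_t\,(y-S)/q+\psi(y).
\]

Among the cells $[4j-2,4j+2]$ contained in $[S,S+q]$, select the leftmost if $\chi(S)=0$ and the rightmost otherwise. On that cell $|\bar a-\chi(S)|\le8/q$. Let $\sigma_t$ choose the leftmost minimizer of $H$ among the grid points of the cell, turning on the zones $1,\dots,N\bar a$.

The two outermost grid points of the cell are within $1/q$ of its ends, and some grid point is within $1/q$ of its center. By~\eqref{depth}, the value of $H$ at either outermost point exceeds that at the central point by more than
\[
10U/q-2U/q-4\Delta c_t/q\ge0 .
\]
So both grid neighbors of the chosen point lie in the cell. A change by one zone moves $y$ to one of these neighbors and cannot lower $H$. This proves zone-by-zone optimality at stage $t$.

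The choice is 4-periodic in $S$. The cell contains a grid point within $1/q$ of a minimizer of $\psi$. Therefore
\[
-\frac{8\Delta c_t}q\le V^\sigma_t(S)-\min\psi-\Delta c_t\chi(S)\le\frac{8\Delta c_t+U}q ,
\]
which gives~\eqref{ripple} with $B_t=\min\psi$.

Summing~\eqref{floor}, we obtain
\[
J(\sigma)\ge(1-99/q)\,\Delta\sum_{t=1}^{T-1}c_t-\Delta .
\]
At most $\log_2(64N/L)+1$ of the prices are below one, and the theorem follows. \qed

\section{Proof of Theorem~\ref{rate}}\label{apprate}

\emph{Case (i).} Since $T\ge2$ and $\kappa\le1/3$, we have $\rho\le1/4$. Thus $\theta=1$ in~\eqref{finite}, and
\[
z^2/2\ge1/(2\rho)-1/2\ge3\ln T-1/2 .
\]
It follows that $\tau\le T^{-2}$. Substituting $\rho=\beta^2N/T$ in~\eqref{finite} gives the claim.

\emph{Case (ii).} Fix $t,s,b$. Let $a=a_{(0)}$ be the initial action, and let $a_{(i)}$ be the action after zone $i$ has been treated. Zone $i$ could have chosen $b^i$, so telescoping gives
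\[
V^\sigma_t(s)\le Q(a)+\sum_i\big[Q(b^i,a^{-i}_{(i-1)})-Q(a_{(i-1)})\big].
\]
As $L=0$, the cost is additive in the actions, and the stage costs on the right sum to $\Delta r_t(s,b)$. Put
\[
v_i=\sqrt\Delta\,\big(u_t(s,a_{(i)})-u_t(s,a)\big),\qquad M_i=\Lambda_{v_i}.
\]
The vector $v_i$ consists of the first $i$ blocks of $v_N$, and $|v_i|^2\le\rho$. Thus~\eqref{hyp} holds with $\theta=1$, $\eta=0$ and
\[
k=1+\sum_iM_{i-1}(\Lambda_{h^i}-1).
\]

Since $M_{i-1}\Lambda_{h^i}=\Lambda_{v_{i-1}+h^i}$, we have $\E k=1$ and $\E[k\xi]=h$. Also
\[
k-1-h\cdot\xi=\sum_i(\Lambda_{h^i}-1-h^i\cdot\xi)+\sum_id_i,
\]
where $d_i=(M_{i-1}-1)(\Lambda_{h^i}-1)$. The $d_i$ are martingale differences. By independence and~\eqref{taylor}, $\|d_i\|_4\le C\sqrt\rho\,|h^i|$. Burkholder's inequality~\cite{burkholder}, in the form $\|\sum_id_i\|_4^2\le C\sum_i\|d_i\|_4^2$, now proves condition (a). In particular $\|k\|_4\le C$.

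The maximal inequality for Gaussian sums gives
\[
\Pr\big(\max_iM_i>2\big)\le\Pr\big(\max_iv_i\cdot\xi>\ln2\big)\le e^{-(\ln2)^2/(2\rho)}.
\]
If $\max_iM_i\le2$, the inequality $\Lambda-1\ge\ln\Lambda$ gives
\[
k\ge1-\rho+Y,\qquad Y=\sum_i\min\{M_{i-1},2\}\,h^i\cdot\xi .
\]
Conditioning block by block shows that $\E e^{-\lambda Y}\le e^{2\lambda^2\rho}$ for all $\lambda$. Hence $\Pr(Y<\rho-1)\le e^{-(1-\rho)^2/(8\rho)}$. For $\kappa\le1/24$, these bounds give
\[
\Pr(k<0)\le3e^{-1/(8\rho)}\le3T^{-6}.
\]
By Cauchy--Schwarz, both $\|k_-\|_1$ and $\|k_-\|_2^2$ are at most $CT^{-3}$. Condition (b) holds with $\tau=CT^{-2}$, and Lemma~\ref{cmp} completes the proof. \qed

\section{Proof of Theorem~\ref{tab}}\label{apptab}

\emph{Part (i).} The Q-factors lie in $[0,1]$, so $A^i_t(s,a^i)\le1-\sigma^i_t(s,a^i)$. Thus~\eqref{gbl} preserves strict positivity. It preserves normalization because $A^i_t$ has mean zero. Full support gives a constant $\underline\pi>0$ with $\pi_t(s)\ge\underline\pi$ for all policies and all reachable states.

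Consider an update of zone $i$. Mark updated quantities by $+$, and put $g=\pi_tA^i_t$. The performance difference identity gives
\begin{align*}
J(\sigma^+)-J(\sigma)&=\sum_{t,s,a^i}\pi^+_t\,\sigma^{i,+}_tA^i_t\\
&=-\sum_{t,s,a^i}\frac{\pi^+_t}{\pi_t}\,\sigma^i_tg^2\le-\underline\pi\sum_{t,s,a^i}\sigma^i_tg^2 .
\end{align*}
Let $y=\sqrt\sigma$ entrywise. Since $|g|\le1$, each updated entry satisfies
\[
y|g|/3\le|y^+-y|\le y|g| .
\]

The cost $J$ is a polynomial in the table entries. Define a polynomial $\tilde J(y)$ by substituting $\sigma(a)=y(a)^2(2-\sum_{a'}y(a')^2)$ in each row of each table. At normalized points, $\tilde J=J$ and the partial derivatives of $\tilde J$ are $2yg$. Its gradient is Lipschitz on bounded sets, and each zone moves once per cycle. So the iterates $y^n$ after $n$ cycles satisfy
\begin{align*}
\tilde J(y^n)-\tilde J(y^{n+1})&\ge\underline\pi\,|y^{n+1}-y^n|^2,\\
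|\nabla\tilde J(y^n)|&\le K\,|y^{n+1}-y^n|
\end{align*}
for a constant $K$ depending on the model.

We apply~\cite[Thm.~3.2]{absil}. It states that a bounded sequence converges if an analytic function decreases along it by at least a fixed positive multiple of the gradient norm times the step length, and steps without decrease are zero. Hence the policies converge, and so do the intermediate policies within each cycle.

If some $A^i_t(s,a^i)$ were negative at the limit, the positive entry $\sigma^i_t(s,a^i)$ would eventually grow geometrically under~\eqref{gbl}. This is impossible, so the limit is zone-by-zone optimal.

\emph{Part (ii).} Let $e_t=\max_s(V^\sigma_t(s)-V^*_t(s))$. We can write
\[
Q^\sigma_t(s,a)=Q^*_t(s,a)+\sum_op_t(o\mid s,a)\phi(o),
\]
where $\phi$ does not depend on $a$ and takes values in $[0,e_{t+1}]$. The signed law $\mathcal E^1_{a,b}\,p_t$ has total mass one, so its positive mass is at most $1+\nu$. Now~\eqref{basic} with $b=b_t(s)$ gives $e_t\le\iota+(1+\nu)e_{t+1}$. Since $e_T=0$, this proves~\eqref{exact}.

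\emph{Part (iii).} Take expectations under the action $\one$. Put
\begin{gather*}
\Lambda^i=\frac{p^i(o^i\mid0)}{p^i(o^i\mid1)},\qquad k=1+\sum_i(\Lambda^i-1),\\
\nu_0=\E k_-,\qquad d_i=\E\big[(\Lambda^i-1)I(k\ge0)\big],
\end{gather*}
where $I$ is the indicator function. Given the other outcomes, $I(k\ge0)$ is nondecreasing in $\Lambda^i$, and $\E\Lambda^i=1$. So $d_i\ge0$.

The model starts in a stuck state and stays there exactly when $k(o)\ge0$. Otherwise it moves to an absorbing free state. Let $e_T=0$ and $e_t=\iota_0+(1+\nu_0)e_{t+1}$. In both states charge
\[
\Delta r_t(a)=\iota_0I(a\ne\zero)+e_{t+1}\sum_id_ia^i,
\]
with $\iota_0>0$ so small that $r_t\le1$.

Then $V^*=0$, $b=\zero$ and $Q^*_t=\Delta r_t$. The additive part of the cost contributes nothing to $\iota$. The first part contributes at most $\iota_0$, with equality at $a=\one$ because $N\ge2$. Hence $\iota=\iota_0$. For any action $a$, the negative mass of the signed law is the mean negative part of $\E[k\mid o^i:a^i=1]$. By Jensen's inequality it is largest at $a=\one$, so $\nu=\nu_0$.

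Play $\one$ when stuck and $\zero$ when free. By backward induction, the cost-to-go when stuck is
\[
\iota+e_{t+1}\Big(\sum_id_i+\Pr(k\ge0)\Big)=\iota+e_{t+1}\E k_+=e_t .
\]
Switching zone $i$ off saves $d_ie_{t+1}$ immediately and raises the probability of staying stuck by $d_i$. The net change is zero. So the policy is zone-by-zone optimal, and its loss $e_0$ equals the right side of~\eqref{exact}.

\emph{Part (iv).} If all joint likelihood ratios are at least $1/e$, then~\eqref{signed} with $\theta=1$ gives $k\ge0$, so $\nu=0$.

For $R>e$, use binary outcomes that equal the action with probability $R^{1/N}/(1+R^{1/N})$. All joint likelihood ratios are at most $R$. For $a=o=\one$ and $b=\zero$,
\[
k=1+N(R^{-1/N}-1)\longrightarrow1-\ln R<0
\]
as $N\to\infty$. Thus $\nu>0$ for large $N$ in the model of part (iii). \qed

\end{document}
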